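# The Price of a Reference Estimator — Minimax Model Selection over Norm Balls in Gaussian Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The subspace information criterion, its generalization to non-quadratic regularizers, and pseudo-labeling all rank models by their distance from one reference estimator. We study what this costs when the reference is chosen as well as possible. The setting is linear regression with a fixed design, Gaussian noise of known variance, a known test distribution, and a true parameter in a known norm ball of $\mathbb R^p$. The candidates are arbitrary, fixed in advance, and not shown to the reference. The *price* is the ratio between the minimax selection risk of reference-based rules and that of all rules, maximized over designs and test distributions.

For every norm, and up to powers of $\log p$, the price lies between $T$ and $\min(T^2,\sqrt p)$, where $T$ is the type 2 constant of the norm. Thus it is polylogarithmic exactly when $T$ is. For $\ell_q$ balls with $1\le q<2$ and $n$ examples, we construct a reference that loses a factor $O((n\log p)^{1-q/2})$ for every design and test distribution, and we prove that this exponent is optimal. For the unit $\ell_1$ ball with unit noise, standard Gaussian inputs and $p=2n$, the selection risks of the best rule, the best reference and the best affine reference have orders $n^{-1}$, $n^{-1/2}$ and $1$, up to logarithmic factors.

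## 1 Introduction

A learning machine should be judged by its error on the inputs it will meet after training. Unlabeled inputs tell us how far apart two machines are on such data, but they do not tell us how far either is from the target. A natural remedy is to replace the target by a *reference estimator* and to select the model that minimizes

$$\text{Criterion}(\text{model})=\text{Distance}(\text{model},\text{reference})^2+\text{Correction}. \tag{1}$$

The correction accounts for noise shared by the model and the reference. The reference is computed once and can then be used to assess any number of machines.

The Subspace Information Criterion (SIC) of Sugiyama and Ogawa [1] has this form, with an unbiased reference. Tsuda, Sugiyama and Müller [2] extended it to non-quadratic regularizers (GSIC). With few samples they found the unbiased reference too noisy, and replaced it by a ridge estimator tuned for its own error (GSICb). They left open how the reference should be chosen, and how regularization knowledge can be transferred optimally from one machine to another.

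A data-driven choice of the ridge constant was later proposed in [3], and reference models are also used in Bayesian model selection [4]. The strongest guarantees we know are those of Wang [5] for pseudo-labeling under covariate shift, extended by Weill and Wang [6] to generalized linear models. They show that a lightly regularized kernel ridge reference selects well when the target has bounded Hilbert norm. They do not cover knowledge of the target that is expressed by a non-quadratic regularizer, such as a bound on its $\ell_1$ norm.

In this work we answer a minimax form of the question of [2]. We assume Gaussian noise and a target in a known norm ball, and we compare the best rule of the form (1) with the best of all rules, for arbitrary fixed candidates. There are three results.

1. For every norm, the worst-case loss from using a reference is governed by the type 2 constant $T$ of the norm. Up to logarithmic factors it is at least $T$ and at most $\min(T^2,\sqrt p)$, and for affine references it is $T^2$ (Theorem 1).
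2. For $\ell_q$ balls, two convex programs produce a reference that loses a factor $O((n\log p)^{1-q/2})$, simultaneously for all test distributions (Theorem 2).
3. No reference, even a nonlinear or randomized one, improves this exponent. The obstruction already occurs for a standard Gaussian design without covariate shift (Theorem 3).

Consequently, under a quadratic constraint a suitable reference is always optimal up to a constant. Under an $\ell_1$ constraint there are problems on which every reference is polynomially suboptimal.

Our benchmark is classical. It comes from Donoho's theory of linear functionals [7] and from selection by pairwise contrasts [8, 9]. Bickel and Ritov [10] asked whether one estimator can have both a small global error and accurate plug-in functionals. We impose no condition on the global error, and still find that one estimator cannot serve all functionals. The heart of our lower bound is a statement about bias. It is related in spirit to the bias–variance inequalities of [11], but it comes from the null space of the design and persists when a polynomially large variance is allowed. The proof combines polynomial approximation, as in [12], with a second moment calculation of the kind used in sparse detection [13].

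The statements on affine references are adaptations of known operator extension results [14, 15]; see [16] for related questions in noiseless recovery. Our main contribution is the upper and lower bounds for unrestricted references.

Sec. 2 sets up the problem, and Sec. 3 treats general regularizers. Sec. 4 constructs the reference for sparse regression, and Sec. 5 gives the example showing that its exponent is optimal. Sec. 6 concludes. The proofs are in the appendices.

## 2 Preliminaries

Let the target be $\sum_{j=1}^p\theta_j\phi_j(x)$, with $p\ge2$. We observe

$$y=K\theta+\sigma\epsilon,\qquad \epsilon\sim N(0,I_n), \tag{2}$$

where the $n\times p$ design matrix $K$ and the noise level $\sigma>0$ are known. No assumption is made on the rank of $K$. Prior knowledge takes the form

$$\theta\in\Theta=\{v:R(v)\le1\},$$

where the regularizer $R$ is a known norm, scaled to include the radius of the ball.

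The test distribution enters through the known matrix $P\neq0$ with entries $P_{ij}=E_x[\phi_i(x)\phi_j(x)]$. It may be the empirical distribution of unlabeled inputs, and it need not resemble the training inputs. Write $\langle u,v\rangle_P=u^TPv$ and $d=\operatorname{rank}P$. The generalization error of a model $u\in\mathbb R^p$ is $\|u-\theta\|_P^2$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm of a matrix, and $c,C$ for positive absolute constants.

A *selection rule* receives $y$ and two candidates $u_1,u_2\in\mathbb R^p$, and returns one of them, $\hat u$. It may be randomized. The candidates are fixed, as they are after conditioning on separate training data.

**Definition 1 (Selection risk)** *The selection risk of a rule is*

$$\mathcal E=\sup_{\theta\in\Theta}\ \sup_{u_1,u_2}\ E\Big(\|\hat u-\theta\|_P-\min_j\|u_j-\theta\|_P\Big)^2. \tag{3}$$

*Its infimum over all rules is denoted by $\mathcal E^*$.*

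For fixed candidates the correction in (1) does not depend on the candidate. A *reference* is therefore any estimator $\tilde\theta(y)$, and its rule returns the candidate nearest to $\tilde\theta$ in $\|\cdot\|_P$. The reference may be randomized and may depend on $K,P,\sigma$ and $R$, but not on the candidates. Let $\mathcal E(\tilde\theta)$ be its selection risk. Let $\mathcal E_{\rm ref}$ be the infimum over all references, and $\mathcal E_{\rm aff}$ the infimum over affine functions of $y$.

**Definition 2 (Price of a reference)** *With suprema taken over $n,K,P$ and $\sigma$,*

$$\Gamma(R)=\sup\frac{\mathcal E_{\rm ref}}{\mathcal E^*},\qquad \Gamma_{\rm aff}(R)=\sup\frac{\mathcal E_{\rm aff}}{\mathcal E^*}.$$

The denominator is described by the modulus of continuity

$$\omega=\max\{\|v\|_P:\ R(v)\le1,\ |Kv|\le\sigma\}.$$

By homogeneity,

$$\|v\|_P\le\omega\max\{R(v),|Kv|/\sigma\}\qquad\text{for all }v. \tag{4}$$

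**Proposition 1** *We have $0.6\,\omega^2\le\mathcal E^*\le4\omega^2$. For any $M$ fixed candidates there is a rule such that, for all $\theta\in\Theta$,*

$$E\Big(\|\hat u-\theta\|_P-\min_j\|u_j-\theta\|_P\Big)^2\le C\omega^2\log(2M).$$

This is essentially contained in [7, 8, 9]. Appendix A gives a short proof.

## 3 Choosing the Reference Estimator

### 3.1 Basic Idea

Suppose that $u_2$ is at least as close to $\tilde\theta$ as $u_1$ is. Expanding the squares gives

$$\|u_2-\theta\|_P^2-\|u_1-\theta\|_P^2\le2\langle u_2-u_1,\tilde\theta-\theta\rangle_P.$$

Let $a=(u_2-u_1)/\|u_2-u_1\|_P$. Dividing by the sum of the two distances, which is at least $\|u_2-u_1\|_P$, we get

$$\|u_2-\theta\|_P-\|u_1-\theta\|_P\le2|\langle a,\tilde\theta-\theta\rangle_P|. \tag{5}$$

Hence

$$\mathcal E(\tilde\theta)\le4\rho(\tilde\theta)^2,\qquad \rho(\tilde\theta)^2:=\sup_{\theta\in\Theta}\ \sup_{\|a\|_P=1}E\langle a,\tilde\theta-\theta\rangle_P^2. \tag{6}$$

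Conversely, the candidates $\theta$ and $\theta+2ta$ show that, for $\theta\in\Theta$, $\|a\|_P=1$ and $t>0$,

$$\Pr\big(\langle a,\tilde\theta-\theta\rangle_P>t\big)\le\frac{\mathcal E(\tilde\theta)}{4t^2}. \tag{7}$$

Integrating the minimum of this bound and $1$ gives

$$E\langle a,\tilde\theta-\theta\rangle_P\le\sqrt{\mathcal E(\tilde\theta)}. \tag{8}$$

A good reference thus needs a small bias vector and small fluctuations in each single direction. Its total variance can be large. For example, let $K=P=I$ and $\sigma=1$, and let $\Theta$ be the Euclidean ball of radius $\sqrt p$. The reference $y$ has $\mathcal E\le4$. The reference $y/2$ has half the worst-case generalization error, yet its selection risk is at least $p/4$ by (8).

### 3.2 Quadratic Regularizers

Let $\Theta=\{|\theta|\le B\}$, and take the GSICb reference $\tilde\theta=(K^TK+\alpha I)^{-1}K^Ty$ with $\alpha=\sigma^2/B^2$. Rescale so that $\sigma=B=1$, and write $\tilde\theta=Ay$.

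The bias $v$ satisfies $|v|,|Kv|\le1$, and $|Az|,|KAz|\le|z|$ for every $z$. By (4) and (6), $\mathcal E(\tilde\theta)\le8\omega^2$. This one reference is therefore optimal up to a constant for every $P$. This is the fixed-design counterpart of the undersmoothing principle of [5].

### 3.3 Non-Quadratic Regularizers

The *Gaussian type 2 constant* of $R$ is the least $T$ such that

$$E\,R\Big(\sum_ig_iv_i\Big)^2\le T^2\sum_iR(v_i)^2$$

for all finite families of vectors $v_i$, where the $g_i$ are independent standard normal variables. It equals $1$ for Euclidean norms. For $\ell_q$ it has order $p^{1/q-1/2}$ when $q\le2$, and it is at most $C\sqrt{\log p}$ when $q\ge2$.

**Theorem 1** *In the setting of Sec. 2, every norm $R$ on $\mathbb R^p$ satisfies*

$$\frac{cT}{\log^5p}\le\Gamma(R)\le C\min\{T^2,\ \sqrt p\,\log p\}, \tag{9}$$

$$\frac{cT^2}{\log^4p}\le\Gamma_{\rm aff}(R)\le CT^2. \tag{10}$$

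*Moreover, $\mathcal E_{\rm ref}\le C\sqrt d\,(\log p)\,\mathcal E^*$ for every $K,P$ and $\sigma$.*

The proof is in Appendix B.

Along any sequence of norms, the price is polylogarithmic in $p$ if and only if $T$ is, and in that case affine references suffice. A norm containing an isometric copy of $\ell_1^s$ has $T\ge c\sqrt s$. The lower bounds therefore apply with this value to the group lasso norm with $s$ disjoint groups and to the nuclear norm of $s\times s$ matrices.

## 4 A Reference for Sparse Regression

We now give an explicit reference for $\ell_q$ balls with $1\le q<2$. Rescale $y$ and $K$ so that $\sigma=1$ and $R=\|\cdot\|_q$. Put

$$\nu=\min(n,p),\qquad \gamma=\frac q{2-q},\qquad \kappa=\nu^{1/q-1/2},\qquad t=\frac{\sqrt{2\log 2p}}\kappa,$$

and use the convention $0^0=1$.

**Definition 3 (Reweighted reference)** *Choose $\pi\in[0,\infty)^p$ to maximize the concave function*

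$$\log\det\Sigma-\frac1\gamma\sum_j\pi_j^\gamma,\qquad \Sigma=\kappa^2I+KDK^T,\quad D=\operatorname{diag}(\pi). \tag{11}$$

*Set $W=\kappa\Sigma^{-1/2}$, $A=DK^T\Sigma^{-1}$ and $\beta_j=\pi_j^{(\gamma-1)/2}$. Compute*

$$\bar\theta\in\operatorname{argmin}\Big\{|W(y-Kv)|:\ \|v\|_q\le1,\ \sum_j\beta_j|v_j|\le t^{1-q}\Big\}. \tag{12}$$

*The reweighted reference is $\tilde\theta=\bar\theta+A(y-K\bar\theta)$.*

For $q=1$, (12) is a preconditioned lasso in constrained form, and the last step fits a weighted ridge estimator to its residuals. The weights are a regularized form of D-optimal design weights [17] and Lewis weights [18]. The residual correction has the form used in lasso debiasing [19, 20]. The matrix $P$ is not used.

**Theorem 2** *Let $1\le q<2$ and $\Lambda=(2\nu\log 2p)^{1-q/2}$. For every $K$, every $P$ and every $\|\theta\|_q\le1$, the reweighted reference satisfies $\tilde\theta-\theta=A\epsilon+e$, where*

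$$\|Az\|_P\le\omega|z|\quad\text{for all }z,\qquad E\|e\|_P^2\le18\Lambda\omega^2. \tag{13}$$

*In particular, $\mathcal E(\tilde\theta)\le110\,\Lambda\omega^2$.*

The proof is in Appendix C. Two consequences follow directly.

For $M$ fixed candidates, apply (5) to the directions from the best candidate to the others. The candidate nearest to $\tilde\theta$ satisfies

$$E\|\hat u-\theta\|_P\le\min_j\|u_j-\theta\|_P+2\omega\big(\sqrt{18\Lambda}+\sqrt{2\log 2M}\big).$$

For a Lipschitz estimator $\hat\theta(y)$ trained on the same data, the corresponding form of GSIC is

$$\|\hat\theta-\tilde\theta\|_P^2+2\operatorname{tr}(A^TP\,\nabla\hat\theta).$$

Let $J_G=E\|\hat\theta-\theta\|_P^2$. By Gaussian integration by parts, the mean of this criterion is

$$J_G+E\|\tilde\theta-\theta\|_P^2-2E\langle\hat\theta-\theta,e\rangle_P.$$

Apart from a term common to all models, its bias is therefore at most $2\omega\sqrt{18\Lambda J_G}$. This holds also when $p>n$.

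## 5 Illustrative Example

The factor $\Lambda$ cannot be removed, even when training and test inputs have the same Gaussian distribution.

**Theorem 3** *Let $1\le q<2$, $p=2n$, $\sigma=1$, $P=I$ and $\Theta=\{\|\theta\|_q\le p^{1/q-1}\}$. Draw $K$ with independent standard normal entries and hold it fixed. With probability at least $2/3$ over $K$,*

$$\frac cn\le\mathcal E^*\le\frac{C\log p}n,$$

$$\frac{c\,n^{-q/2}}{\log^3p}\le\mathcal E_{\rm ref}\le Cn^{-q/2}\log^{3/2}p,$$

$$c\,n^{2/q-2}\le\mathcal E_{\rm aff}\le Cn^{2/q-2}.$$

The proof is in Appendix D. Ignoring logarithmic factors, the orders are as follows.

| Rules allowed | $\ell_q$ ball | $\ell_1$ ball |
|---|---|---|
| All rules | $n^{-1}$ | $n^{-1}$ |
| Any reference | $n^{-q/2}$ | $n^{-1/2}$ |
| Affine references | $n^{2/q-2}$ | $1$ |

For $q=1$, a ridge reference with a deterministic constant is not even uniformly consistent for selection. Tuning the constant from the data, as GSICb does, cannot improve on the middle row.

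Theorems 2 and 3 show that $\Gamma(\ell_q)$ has order $p^{1-q/2}\asymp T^q$, up to logarithmic factors. Every exponent of $T$ in $[1,2)$ therefore occurs, and none of the exponents of $T$ or $p$ in (9) can be improved.

The hard candidates in Theorem 3 may be dense and may lie outside $\Theta$. Appendix D shows that, with a different design and test distribution, the same gap holds for candidates restricted to the $\ell_q$ ball.

## 6 Concluding Remarks

We have determined for which norm constraints a single reference estimator always selects nearly as well as an arbitrary rule. For $\ell_q$ balls we found the exact polynomial price, and a reference that attains it up to logarithmic factors.

The results suggest two changes to the practice of GSICb. A reference should be tuned for its bias and its variance in single directions, rather than for its own generalization error. When the prior knowledge is sparsity, the reference should if possible be recomputed after the candidates are known, since the rule of Proposition 1 does this and avoids the polynomial price.

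Our statements are worst-case ones and assume that the radius and the Gaussian noise level are known. For norms other than $\ell_q$, Theorem 1 does not in general locate the price between $T$ and $T^2$. Its exact order for such norms, and the logarithmic factors, remain open.

## A Proof of Proposition 1

Throughout the appendices we take $\sigma=1$. Write $P=F^TF$, where $F$ is $d\times p$, and put $x=F\theta$. Since $F$ is onto, choosing a reference is the same as choosing an estimator $\t x$ of $x$, and $\|\cdot\|_P$ becomes the Euclidean norm on $\mathbb R^d$. Let $R^*$ be the dual norm of $R$.

Give $\mathbb R^p\times\mathbb R^n$ the norm $\max\{R(v),|z|\}$. By (4), the functional $(v,Kv)\mapsto a^TFv$ has norm at most $\omega|a|$. The Hahn–Banach theorem then gives $b(a)\in\mathbb R^n$ with

$$R^*\big(F^Ta-K^Tb(a)\big)+|b(a)|\le\omega|a|.\tag{14}$$

We take the solution of least Euclidean norm, which is measurable in $a$. For unit $a$, the error $b(a)^Ty-a^Tx$ is Gaussian with second moment at most $\omega^2$.

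For two candidates, let $a$ be the unit direction between their images under $F$, and select the image nearest to $(b(a)^Ty)a$. Inequality (5) gives $\mathcal E\le4\omega^2$.

For $M$ candidates, let $a_{ij}$ be the unit directions between distinct images, and set

$$\Xi=\max_{ij}|b(a_{ij})^Ty-a_{ij}^Tx|.$$

Then $E\,\Xi^2\le C\omega^2\log(2M)$. Choose $z$ to minimize $\max_{ij}|b(a_{ij})^Ty-a_{ij}^Tz|$, so that $|a_{ij}^T(z-x)|\le2\Xi$ for all $i,j$. By (5), the candidate nearest to $z$ has excess distance at most $4\Xi$.

For the lower bound, let $v$ attain $\omega$, and use $\pm v$ both as candidates and as possible parameters. Since $|Kv|\le1$, every rule errs with probability at least $\Phi(-1)$ under one of the two parameters. Hence $\mathcal E^*\ge4\Phi(-1)\omega^2\ge0.6\,\omega^2$. ■

## B Proof of Theorem 1

The letter $g$ denotes a standard Gaussian vector of the appropriate dimension, and $w(\mathcal C)=E\sup_{x\in\mathcal C}g^Tx$ is the Gaussian width. A linear map $V$ multiplies the width by at most $\|V\|$. We use the following published results.

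* **Maurey's extension theorem** [14]. In a finite-dimensional normed space with Gaussian type 2 constant $T$, a linear map from a subspace into a Euclidean space extends to the whole space with its norm multiplied by at most $CT$.
* **Pisier's inequality** [21]. There is a number $1\le\mathcal K\le C\log p$ with the following property. For every norm $R$ on $\mathbb R^p$ and every square integrable $\mathbb R^p$-valued function $h(g)$, the matrix $V=E[h(g)g^T]$ satisfies $E\,R(Vg)^2\le\mathcal K^2E\,R(h(g))^2$.
* **Sudakov's inequality** [22]. A bounded set $\mathcal C$ has a Euclidean $r$-net with at most $\exp(Cw(\mathcal C)^2/r^2)$ points.
* **John's theorem** [23]. Suppose that the unit ball is the ellipsoid of least volume containing a symmetric convex body in $\mathbb R^j$. Then there is a symmetric distribution with covariance $I/j$, supported on at most $j(j+1)$ unit vectors of the body.
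* **Gaussian matrices** [22]. Let $G$ be a standard Gaussian $n\times m$ matrix and $\mathcal C$ a bounded symmetric set. Then $E\sup_{x\in\mathcal C}\big||Gx|-\sqrt n|x|\big|\le Cw(\mathcal C)$, and $\Pr(\|G\|>\sqrt n+\sqrt m+s)\le e^{-s^2/2}$.

Let $m\ge2$ and $n=\lfloor m/2\rfloor$. The last item and Markov's inequality show that, with probability at least $2/3$,

$$\|G\|\le3\sqrt m,\qquad \sup\{|x|:x\in\mathcal C,\ |Gx|\le1\}\le\frac{C(1+w(\mathcal C))}{\sqrt m}. \tag{15}$$

### B.1 Upper bounds

Rescale $F$ so that $\omega=1$. By (6) and Proposition 1, it suffices to bound $\rho$.

*The bound $CT^2$.* The norm $(R(v)^2+|z|^2)^{1/2}$ on $\mathbb R^p\times\mathbb R^n$ has type 2 constant $T$. The map $(v,Kv)\mapsto Fv$ has norm at most $1$, so Maurey's theorem extends it to a map of norm at most $CT$. The extension has the form $(v,z)\mapsto(F-AK)v+Az$. The reference $\tilde x=Ay$ therefore has bias at most $CT$ on $\Theta$, and $\|A\|\le CT$. Thus $\rho\le CT$.

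*The bound $C\sqrt d\log p$.* We construct a reference for at least half of the dimensions and then iterate. With $b$ from (14), define

$$A^T=E[b(g)g^T],\qquad \Delta=F-AK.$$

Apply Pisier's inequality to $h(g)=F^Tg-K^Tb(g)$ in the norm $R^*$, and Bessel's inequality to $b(g)$. This gives

$$w(\Delta\Theta)=E\,R^*(\Delta^Tg)\le\mathcal K\sqrt d,\qquad \operatorname{tr}(AA^T)\le E|b(g)|^2\le d.$$

Let $\Pi$ project onto the eigenvectors of $AA^T$ with eigenvalue at most $2$. Its rank is at least $d/2$, and $\|\Pi A\|\le\sqrt2$. By (4),

$$|\Pi\Delta v|\le3\max\{R(v),|Kv|\}.$$

So the problem with $\Pi\Delta$ in place of $F$ has modulus at most $3$.

Put $r^2=\mathcal K\sqrt d$. By Sudakov's inequality, $\Pi\Delta\Theta$ has an $r$-net with at most $e^{Cr^2}$ points. Selecting from this net by Proposition 1 yields an estimator $\bar x$ with $E|\bar x-\Pi\Delta\theta|^2\le Cr^2$ on $\Theta$. Now

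$$\Pi Ay+\bar x-\Pi F\theta=\Pi A\epsilon+(\bar x-\Pi\Delta\theta).$$

Hence $\Pi Ay+\bar x$ estimates $\Pi F\theta$ with $\rho\le C\sqrt{\mathcal K}\,d^{1/4}$.

The map $(I-\Pi)F$ has rank at most $d/2$ and still satisfies (4) and (14) with $\omega=1$. Repeat the construction on its range, and add up the resulting estimators. Minkowski's inequality gives

$$\rho\le C\sqrt{\mathcal K}\sum_{i\ge0}(d/2^i)^{1/4}\le C\sqrt{\mathcal K}\,d^{1/4}.$$

This proves all the upper bounds.

### B.2 Lower bounds

Call a symmetric random vector $\zeta\in\mathbb R^m$ *spread* if it takes at most $6m^2$ values, $|\zeta|\le1$, and

$$E\zeta\zeta^T=(c_0/m)I\quad\text{for some }c_0\in[1/2,1].$$

We need two lemmas.

**Lemma 1** *For every norm $R$ there are $m\le p$, a linear map $F_0:\mathbb R^p\to\mathbb R^m$, and a spread vector with values in $F_0\Theta$, such that*

$$w_0:=w(F_0\Theta)\le C\sqrt m\,(\log^2p)/T.$$

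**Lemma 2** *Let $m\ge2$, and let $\zeta\in\mathbb R^m$ be spread. Let $H$ have $m$ columns, rank at most $m/2$, and $\|H\|\le1$. Put $L=10\log(6m^2)$, and fix an integer $1\le k\le\sqrt m$. Call a sum $s$ of $k$ values of $\zeta$ regular if*

$$|z^Ts|\le L\quad\text{and}\quad|(Hz)^THs|\le L\qquad\text{for every value }z\text{ of }\zeta.$$

*Consider the model $y=Hx+\epsilon$ with Euclidean loss. Suppose that the parameter set contains $ts$ for all regular $s$ and all $|t|\le L^{-1/2}$. Then every reference has $\mathcal E\ge k/(112^2L^3)$.*

They are proved in Appendices E and F.

Take $F_0$ and $\zeta$ from Lemma 1. Some value of $\zeta$ has squared length at least $1/2$, so $w_0>1/2$. Let $k=\lfloor\sqrt m/(2w_0)\rfloor$, which is at most $\sqrt m$. If $k=0$, then $T\le C\log^2p$, and both lower bounds follow from $\Gamma_{\rm aff}\ge\Gamma\ge1$. We may therefore assume $k\ge1$, and hence $m\ge2$.

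Set $F=F_0/w_0$ and $K=GF$, where $G$ satisfies (15) for $\mathcal C=F\Theta$. The model is then $y=Gx+\epsilon$ with $x\in F\Theta$. Since $w(F\Theta)=1$, Proposition 1 gives $\mathcal E^*\le C/m$.

Multiply $x$ by $3\sqrt m$ and put $H=G/(3\sqrt m)$. The rescaled parameter set contains $kF_0\Theta$. It therefore contains $ts$ for every sum $s$ of $k$ values of $\zeta$ and every $|t|\le1$. Lemma 2 gives $\mathcal E_{\rm ref}\ge ck/(m\log^3p)$. Since $k\ge\sqrt m/(4w_0)\ge cT/\log^2p$, this proves (9).

For an affine reference $Ay+a_0$, let $Q$ project onto $\ker G$. The bias at $x$ is $(AG-I)x+a_0$. Using $GQ=0$ and $\operatorname{tr}Q\ge m/2$, we have for $s>0$

$$E\,(Q\zeta)^T\big[(I-AG)s\zeta-a_0\big]=\frac{sc_0}m\operatorname{tr}Q\ge\frac s4. \tag{16}$$

By (8), $\mathcal E_{\rm aff}\ge s^2/16$ whenever the parameter set contains all values of $s\zeta$. Taking $s=1/w_0$ gives $\mathcal E_{\rm aff}/\mathcal E^*\ge cm/w_0^2$, which proves (10). ■

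## C Proof of Theorem 2

Let $K_j$ be the $j$-th column of $K$. The maximum in (11) is attained, because the determinant term grows only logarithmically. At a maximizer,

$$K_j^T\Sigma^{-1}K_j\le\pi_j^{\gamma-1},\qquad\text{with equality if }\pi_j>0.$$

Multiplying by $\pi_j$ and summing gives $\sum_j\pi_j^\gamma=\operatorname{tr}(KDK^T\Sigma^{-1})\le\nu$. We also have

$$\|W\|\le1,\qquad |WK_j|\le\kappa\beta_j,\qquad \|WKD^{1/2}\|\le\kappa,\qquad I-KA=W^2. \tag{17}$$

Since $1/q=1/2+1/(2\gamma)$, Hölder's inequality yields

$$\|Az\|_q\le\Big(\sum_j\pi_j^\gamma\Big)^{1/(2\gamma)}|D^{1/2}K^T\Sigma^{-1}z|\le\kappa|\Sigma^{-1/2}z|=|Wz|. \tag{18}$$

Moreover $|KAz|\le|z|$. So (4) proves the first part of (13).

Put $\delta=\bar\theta-\theta$, so that $e=(I-AK)\delta$. By (17) and (18), $\|e\|_q\le2+|WK\delta|$ and $|Ke|\le|WK\delta|$. Therefore

$$\|e\|_P\le\omega\,(2+|WK\delta|). \tag{19}$$

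It remains to bound $|WK\delta|$. Let $\theta'$ keep the coordinates of $\theta$ with $|\theta_j|>t\pi_j^{1/(2-q)}$, and set the others to zero.

On a kept coordinate, $\beta_j\le(|\theta_j|/t)^{q-1}$. Hence $\sum_j\beta_j|\theta_j'|\le t^{1-q}$, and $\theta'$ is feasible in (12).

On a discarded nonzero coordinate, $\pi_j>0$ and $\theta_j^2/\pi_j\le t^{2-q}|\theta_j|^q$. Hence (17) gives $|WK(\theta'-\theta)|^2\le\kappa^2t^{2-q}$.

Comparing the objective in (12) at $\bar\theta$ and at $\theta'$, we obtain

$$|WK\delta|^2\le\kappa^2t^{2-q}+2(W\epsilon)^TWK(\bar\theta-\theta').$$

Each $(W\epsilon)^TWK_j$ is a centered Gaussian variable with standard deviation at most $\kappa\beta_j$. Also $\sum_j\beta_j|\bar\theta_j-\theta_j'|\le2t^{1-q}$. It follows that

$$E|WK\delta|^2\le\kappa^2t^{2-q}+4\kappa t^{1-q}\sqrt{2\log2p}=5\Lambda.$$

Since $\Lambda\ge1$, (19) gives $E\|e\|_P^2\le(2+\sqrt5)^2\Lambda\omega^2\le18\Lambda\omega^2$. Finally, (6) gives $\mathcal E(\tilde\theta)\le4(3+\sqrt5)^2\Lambda\omega^2\le110\Lambda\omega^2$. ■

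## D Proof of Theorem 3

Put $B=p^{1/q-1}$. The set $\Theta$ lies in the unit $\ell_1$ ball, so $w(\Theta)\le\sqrt{2\log2p}$. We work on the event (15), with $m=p$, $G=K$ and $\mathcal C=\Theta$.

On this event $\omega^2\le C(\log p)/p$. A coordinate vector of length $1/(3\sqrt p)$ is feasible in the definition of $\omega$, so $\omega^2\ge1/(9p)$. Proposition 1 now gives the bounds on $\mathcal E^*$, and Theorem 2 gives the upper bound on $\mathcal E_{\rm ref}$.

Let $\zeta$ be a uniformly random signed coordinate vector, which is spread. By (16), $\mathcal E_{\rm aff}\ge B^2/16$. The zero reference has $\mathcal E\le4B^2$ by (6).

Now put $k=\lfloor p^{1-q/2}\rfloor\le\sqrt p$ and $H=K/(3\sqrt p)$. A regular sum satisfies $\|s\|_1\le k$ and $\|s\|_\infty\le L$. For $|t|\le L^{-1/2}$ we therefore have

$$\|ts\|_q^q\le kL^{q/2-1}\le k\le(\sqrt p\,B)^q.$$

Thus $ts\in3\sqrt p\,\Theta$, and Lemma 2 gives $\mathcal E_{\rm ref}\ge ck/(p\log^3p)$. ■

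*Candidates inside the ball.* The proof of Lemma 2 uses candidates only from a bounded set. Append $p$ parameters, take the $\ell_q$ ball of radius $B$ in $\mathbb R^{2p}$, and use $F=(I,\lambda I)$ with the design $\operatorname{diag}(K,\lambda'I)$.

For large $\lambda$, every required candidate is the image under $F$ of a point of this ball. For true parameters $(\theta,0)$ the added observations are pure noise, so the lower bound on $\mathcal E_{\rm ref}$ is unchanged. The modulus increases by at most $\lambda/\lambda'$, which can be made arbitrarily small.

## E Proof of Lemma 1

Choose vectors $v_i$ with $\sum_iR(v_i)^2=1$ such that the matrix $U=(\sum_iv_iv_i^T)^{1/2}$ satisfies $E\,R(Ug)^2\ge T^2/4$. By duality there is a function $h$ with

$$E\,R^*(h(g))^2=1,\qquad E\,h(g)^TUg\ge T/2.$$

Put $F_1^T=E[h(g)g^T]$. Then $\operatorname{tr}(F_1U)\ge T/2$, and Pisier's inequality gives $w(F_1\Theta)\le\mathcal K$.

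The singular values $s_1\ge\dots\ge s_p$ of $F_1U$ sum to at least $T/2$. Hence there is an index $j$ with

$$s_j\ge\frac T{2j(1+\log p)}.$$

Let $F_2:\mathbb R^p\to\mathbb R^j$ be $F_1$ followed by the projection onto the first $j$ left singular vectors. Then $F_2U^2F_2^T\succeq s_j^2I$ and $w(F_2\Theta)\le\mathcal K$.

Choose a positive definite $V$ such that the unit ball is the ellipsoid of least volume containing $VF_2\Theta$. Then

$$s_j^2\operatorname{tr}V^2\le\sum_i|VF_2v_i|^2\le\sum_iR(v_i)^2=1.$$

The number $m$ of eigenvalues of $V$ not exceeding $\sqrt2/(s_j\sqrt j)$ is therefore at least $j/2$. Let $\Pi$ project onto the span of their eigenvectors, identified with $\mathbb R^m$, and set $F_0=\Pi VF_2$. We obtain

$$w(F_0\Theta)\le\frac{\sqrt2\,\mathcal K}{s_j\sqrt j}\le\frac{4\mathcal K(1+\log p)\sqrt m}T.$$

John's theorem provides a symmetric random unit vector $\zeta'\in VF_2\Theta$ with covariance $I/j$ and at most $j(j+1)\le6m^2$ values. Then $\zeta=\Pi\zeta'$ lies in $F_0\Theta$ and is spread, with $c_0=m/j$. ■

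## F Proof of Lemma 2

We follow the mean response of the reference to a signal of amplitude $t$, measured along the part of the signal that lies in $\ker H$. Small bias forces this response to be nearly linear in $t$. Its derivative at zero nearly vanishes, and it is close to a polynomial of logarithmic degree. These three properties are compatible only if the bias is large.

Put $N=6m^2\ge24$ and $t_0=L^{-1/2}$. Let $\tilde x$ be a reference with $\mathcal E(\tilde x)=r^2$. We may assume $r\le m$, since otherwise there is nothing to prove. Expectations include any randomization of the reference, and $E_x$ denotes expectation under the parameter $x$.

*Step 1: truncation.* Let $\hat x=\tilde x\,\mathbf 1\{|\tilde x|\le N\}$, and consider a parameter with $|x|\le\sqrt m$. Applying (7) in the $2m$ signed coordinate directions gives

$$\Pr(|\tilde x|>N)\le\Pr(|\tilde x-x|>N/2)\le2m^2r^2/N^2.$$

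For every unit vector $a$, another use of (7) gives

$$E_x\,a^T(\hat x-x)\le\int_0^{2N}\min\Big\{1,\frac{r^2}{4u^2}\Big\}du+\frac{2m^{5/2}r^2}{N^2}\le2r. \tag{20}$$

So $\hat x$ is bounded by $N$ and has bias at most $2r$ at all such parameters.

*Step 2: regular sums.* Let $S$ be a sum of $k$ independent copies of $\zeta$, and let $\mathcal G$ be the event that $S$ is regular. Note that $|S|\le k$ and $E|S|^2\le k$.

For $|v|\le1$, the inequality $\cosh u\le1+u^2$ on $[-1,1]$ gives $Ee^{v^TS}\le(1+1/m)^k\le e$. Apply this with $v=\pm z$ and $v=\pm H^THz$ for each value $z$ of $\zeta$. We get

$$\Pr(\mathcal G^c)\le4Ne^{1-L}\le N^{-8}.$$

On $\mathcal G$ we have $|S|^2\le kL$, because each summand has inner product at most $L$ with $S$.

Let $Q$ project onto $\ker H$, and put $\tau=E[\mathbf 1_{\mathcal G}|QS|^2]$. Since $E|QS|^2\ge k/4$,

$$k/5\le k/4-k^2N^{-8}\le\tau\le k.$$

*Step 3: the response function.* For complex $t$, define

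$$\psi(t)=E\Big[\mathbf 1_{\mathcal G}\,(QS)^T\hat x(\epsilon)\,\exp\big(t\,\epsilon^THS-t^2|HS|^2/2\big)\Big],$$

where $S$ and $\epsilon$ are independent. This function is entire, since $\hat x$ and $S$ are bounded.

For real $t$ the exponential is a likelihood ratio, so $\psi(t)=E[\mathbf 1_{\mathcal G}(QS)^TE_{tS}\hat x]$. By (20),

$$|\psi(t)-\tau t|\le2r\sqrt k\qquad(-t_0\le t\le t_0). \tag{21}$$

Let $J=E[\hat x(\epsilon)\epsilon^T]$, so that $\|J\|\le N$. Then $\psi'(0)=E[\mathbf 1_{\mathcal G}S^TQJHS]$. Without the indicator, this expectation equals $(kc_0/m)\operatorname{tr}(JHQ)=0$. Hence

$$|\psi'(0)|\le k^2N\Pr(\mathcal G^c)\le k/20. \tag{22}$$

*Step 4: a bound on the disc.* Let $|t|\le t_0$ be complex, and let $(S',\mathcal G')$ be an independent copy of $(S,\mathcal G)$. Average over $S$ first, apply the Cauchy–Schwarz inequality in $\epsilon$, and evaluate the Gaussian integral. This gives

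$$|\psi(t)|^2\le N^2E\Big[\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G'}(QS)^TQS'\,e^{|t|^2(HS)^THS'}\Big]\le N^2k^2E\Big[\mathbf 1_{\mathcal G'}e^{|t|^2(HS)^THS'}\Big].$$

Fix a regular value of $S'$. The exponent is then a sum of $k$ independent symmetric terms. Each is bounded by $1$ and has variance at most $|S'|^2/(L^2m)\le k/(Lm)$. The conditional expectation is therefore at most $\exp(k^2/(Lm))\le e$, and so $|\psi(t)|\le2kN$.

*Step 5: polynomial approximation.* Put $\chi(t)=\psi(t)-\tau t$. Then $|\chi|\le3kN$ on the disc $|t|\le t_0$, and $|\chi'(0)|\ge k/7$ by (22).

Let $\chi_\ell$ be the Taylor polynomial of $\chi$ of degree $\ell=\lceil L\rceil$. Cauchy's estimates give $|\chi-\chi_\ell|\le3kN2^{-\ell}$ on $[-t_0/2,t_0/2]$.

Bernstein's inequality states that a polynomial $f$ of degree at most $\ell$ satisfies $|f'(0)|\le(\ell/a)\max_{[-a,a]}|f|$. Combined with (21), it yields

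$$\frac k7\le|\chi_\ell'(0)|\le\frac{2\ell}{t_0}\big(2r\sqrt k+3kN2^{-\ell}\big)\le8L^{3/2}r\sqrt k+12L^{3/2}N^{-5}k.$$

For $N\ge24$ the last term is smaller than $k/14$. Therefore $r\ge\sqrt k/(112L^{3/2})$. ■
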